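# Asymptotically Optimal Energy Management for Energy Harvesting Nodes That Cannot Measure Their Battery

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider an energy harvesting sensor node which has a battery of capacity $B$ but cannot measure the stored energy. The node requests energy for each transmission and afterwards learns how much it obtained. The harvests are iid with mean $\mu$, variance $\sigma^2>0$ and finite third moment. The rate function $g$ is concave and nondecreasing, with $g''(\mu)=-\kappa<0$. We show that, as $B\to\infty$, the largest stable data rate falls short of its infinite battery value $g(\mu)$ by
$$(1+o(1))\,\kappa\sigma^4\,\frac{(\ln B)^2\ln\ln B}{B^2}.$$
This is approached by a policy which, after every shortage of energy, saves along the boundary in the law of the iterated logarithm. If the node is also told when the battery is full, the least loss is $(2+o(1))\kappa\sigma^4\ln B\,\ln\ln B/B^2$. Without any feedback it is of order $1/B$.

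## I. INTRODUCTION

A battery lets an energy harvesting node spend an irregular supply at a nearly constant rate. This matters because the number of bits $g(t)$ sent with energy $t$ is concave in $t$. With a finite battery, the usual rule is to spend less when the charge is low and more when it is high. The rule requires a measurement of the charge, which a small node may not have.

Sharma, Mukherji, Joseph and Gupta ([1]) showed that with an infinite battery every data rate below $g(\mu)$ can be supported, where $\mu$ is the mean harvest. They point out that their throughput optimal (TO) policy and their Greedy policy can be run without measuring the stored energy. Both policies request some energy and use whatever part of it is available. In this paper we ask how much the *best* policy of this kind can carry when the battery is finite. We call such policies blind.

We first review related work. For an infinite battery, the coding schemes in [2] also need no knowledge of the charge. For a battery of capacity $B$, Srivastava and Koksal ([3]) obtain a loss of order $(\ln B)^2/B^2$, for a class of harvests which need not be independent. Their scheme compares the charge with $B/2$ in every slot. In [4] the charge is observed, and the policy is within a constant of optimal. The analysis of Bernoulli recharges there uses a renewal structure similar to ours. Coarse knowledge of the charge is studied in [5], [6] and [7], largely by numerical optimization. These are the closest works in their question. We know of no earlier determination of even the order of the least loss of a blind node.

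There are also related results on Brownian motion. Lifshits and Setterqvist ([8]) study the quadratic cost of staying close to an observed Brownian path. Lifshits and Nikitin ([9]) show that staying on one side of an observed path up to time $n$ has a cost of order $\ln n$. Our Lemma 3 treats an *unobserved* random walk, for which the cost is of order $\ln n\,\ln\ln n$.

Our results are for nondegenerate iid harvests with a finite third moment, $g''(\mu)<0$ and $B\to\infty$. We show that TO loses a rate of order $1/B$, and that no sequence of requests fixed in advance does better in order. We then find the least loss of a blind policy with its exact constant. It exceeds the order obtained in [3] only by a factor $\ln\ln B$, and this factor cannot be removed. An indicator of a full battery reduces the least loss by a further factor $(\ln B)/2$. The loss is then of smaller order than in [3], although no intermediate level of charge is ever measured. The converses allow arbitrary memory, randomization and knowledge of the data queue.

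The rest of the paper is arranged as follows. Section II gives the model. Section III relates the loss to stability and treats policies without feedback. Section IV obtains asymptotically optimal blind policies. Section V adds the indicator of a full battery, and Section VI concludes. Three estimates on random walks are proved in the Appendix.

## II. MODEL AND NOTATION

We use the slotted model of [1] with a battery of capacity $B$. The harvest $Y_k$ is indexed by the slot in which it first becomes available. In slot $k\ge1$ the node has energy $E_k$, requests $R_k\ge0$, spends $T_k$ and is left with $Z_k$. It also generates $X_k$ bits, and its queue length is $q_k$. With $Z_0=0$ and $q_1=0$,
$$E_k=\min(Z_{k-1}+Y_k,B),\qquad T_k=\min(E_k,R_k),\qquad Z_k=E_k-T_k, \tag{1}$$
$$q_{k+1}=(q_k-g(T_k))^++X_k. \tag{2}$$
The *overflow* in slot $k$ is $O_k=(Z_{k-1}+Y_k-B)^+$. There is a *shortage* in slot $k$ if $E_k<R_k$, and then $Z_k=0$.

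The following assumptions hold throughout.

- $\{Y_k\}$ is iid and nonnegative, with mean $\mu$, variance $\sigma^2>0$ and $\mathbb E[Y^3]<\infty$.
- $\{X_k\}$ is nonnegative, stationary, ergodic, integrable and independent of $\{Y_k\}$.
- $g$ is concave and nondecreasing with $g(0)=0$. It is twice differentiable at $\mu$, and $\kappa=-g''(\mu)>0$. It follows that $\gamma=g'(\mu)>0$.

An example is $g(t)=\frac12\ln(1+\beta t)$.

Let $\Xi$ consist of the entire data sequence and any private randomization of the node. It is independent of $\{Y_k\}$. We consider three classes of policies.

- $\Pi_0$ (open loop): $R_k$ is a function of $\Xi$.
- $\Pi_1$ (blind): $R_k$ is a function of $\Xi$ and $T_1,\dots,T_{k-1}$.
- $\Pi_2$ (blind with a full indicator): $R_k$ may also depend on $1\{E_j=B\}$, $j\le k$.

A blind policy can compute $q_k$. Thus TO, which has $R_k=\mu-\epsilon$, is in $\Pi_0$, and Greedy, which has $R_k=g^{-1}(q_k)$, is in $\Pi_1$.

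The *loss* of a policy $\pi$ and the least loss in a class are
$$\Delta(\pi)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E[g(\mu)-g(T_k)],\qquad \Delta_i(B)=\inf_{\pi\in\Pi_i}\Delta(\pi).$$

We write $S_k=\sum_{i\le k}(Y_i-\mu)$ and
$$b=\ln B,\qquad H=\tfrac12\kappa\sigma^2\,b\ln b,\qquad N(c)=\Big\lceil\frac{cB^2}{2\sigma^2b}\Big\rceil,\qquad n_1=\Big\lceil\frac{B^2}{b^3}\Big\rceil .$$
Unless stated otherwise, $B$ is large and limits are taken as $B\to\infty$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $g$, on the law of $Y$ and on fixed parameters such as $\delta$. In the converses they are uniform over policies.

## III. STABILITY

We call the queue stable if $\{q_k\}$ is tight. We call a policy *regenerative* if it ignores the data, starts afresh after every shortage, and has a finite mean time between shortages. All the policies that we construct are regenerative. The next lemma therefore turns our results on losses into results on stability regions.

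**Lemma 1** If $\pi$ makes the queue stable, then $\mathbb E[X]\le g(\mu)-\Delta(\pi)$. If $\pi$ is regenerative and $\mathbb E[X]<g(\mu)-\Delta(\pi)$, then the queue is stable.

**Proof:** The variables $q_{n+1}/n$ are bounded by $n^{-1}\sum_{k\le n}X_k$ and hence are uniformly integrable. Thus tightness gives $\mathbb E[q_{n+1}]/n\to0$. The first claim follows from $q_{n+1}\ge\sum_{k\le n}(X_k-g(T_k))$.

Under a regenerative policy, $\{g(T_k)\}$ has a stationary version with time average $g(\mu)-\Delta(\pi)$. By the construction of Loynes ([10]), the queue served by this version is tight. Our process is this version conditioned on a shortage in slot $0$. That event has positive probability, so tightness is preserved. ∎

We now split the loss into nonnegative parts. Let
$$\ell(t)=g(\mu)+\gamma(t-\mu)-g(t),\qquad C_k=\ell(T_k)+\gamma O_k.$$
We call $C_k$ the cost of slot $k$. Since $\sum_{k\le n}T_k=\sum_{k\le n}(Y_k-O_k)-Z_n$ and $0\le Z_n\le B$,
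$$\Delta(\pi)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E[C_k]. \tag{3}$$

The function $\ell$ is convex, nonnegative and zero only at $\mu$. It satisfies $\ell(t)\le\ell(0)+\gamma t$, and $\ell(\mu+d)\sim\kappa d^2/2$ as $d\to0$. By convexity, for every $\epsilon\in(0,1)$ there is an $\eta>0$ such that
$$\ell(\mu+d)\ge(1-\epsilon)\frac\kappa2\min(d^2,\eta|d|)\qquad\text{for all }d\ge-\mu. \tag{4}$$

If $Z_{k-1}=0$ and $Y_k<\mu$, then $T_k\le Y_k$ and so $\ell(T_k)\ge\ell(Y_k)$. Hence, whatever is requested, a slot which follows a shortage has conditional mean cost at least
$$c_0=\mathbb E[\ell(Y);\,Y<\mu]>0. \tag{5}$$

**Theorem 1** $\Delta_0(B)=\Theta(1/B)$. This order is attained by TO with any $\epsilon\in[0,1/B]$.

**Proof:** For TO put $a=\mu-\epsilon$, $G=B-a$ and $D_k=G-Z_k$. Then $D_k$ is the projection of $u_k=D_{k-1}-(Y_k-\mu)-\epsilon$ on $[0,G]$, and $a-T_k=(u_k-G)^+$. Therefore
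$$\mathbb E[D_k^2]+2G\,\mathbb E[a-T_k]\le\mathbb E[u_k^2]\le\mathbb E[D_{k-1}^2]+\sigma^2+\epsilon^2.$$
Summing over $k$, the long run average of $\mathbb E[\mu-T_k]$ is $O(1/B)$. Concavity gives $g(\mu)-g(T_k)\le(\mu-T_k)g(\mu)/\mu$, which proves the upper bound.

For the lower bound we condition on $\Xi$, so that the requests are deterministic. Let $\bar R_k=\min(R_k,\mu+1)$. Then
$$|T_k-\bar R_k|\le(\mu+1)1\{E_k<R_k\}+(T_k-\mu-1)^+.$$
By (5), $\mathbb P(E_k<R_k)\le\mathbb E[C_{k+1}]/c_0$. By convexity, $(T_k-\mu-1)^+\le\ell(T_k)/\ell(\mu+1)$. Hence, for a constant $A$,
$$\mathbb E\big[O_k+|T_k-\bar R_k|\big]\le A\,\mathbb E[C_k+C_{k+1}].$$
For any interval $I$ of $w$ slots, conservation of energy gives
$$\Big|\sum_{k\in I}(Y_k-\bar R_k)\Big|\le B+\sum_{k\in I}\big(O_k+|T_k-\bar R_k|\big).$$
For every real $t$ we have $\mathbb E|S_w-t|\ge\max(|t|,\mathbb E|S_w|-|t|)\ge\frac12\mathbb E|S_w|$. By the central limit theorem we can choose $w=O(B^2)$ so that this is at least $2B$. Then $\sum_{k\in I}\mathbb E[C_k+C_{k+1}]\ge B/A$. Summing over disjoint intervals and using (3), we get $\Delta(\pi)\ge B/(2Aw)$. ∎

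## IV. OPTIMAL POLICIES

After a shortage a blind node knows that its battery is empty. Until the next shortage it learns only that its requests were met. This reduces the problem to the choice of one sequence.

A *schedule* is a deterministic sequence of requests $a_1,a_2,\dots$. It is *finite* if some $a_k>B$. A *cycle* is a run of (1) with these requests, from $Z_0=0$ up to and including the first shortage. We denote its length by $\tau$, which is bounded for a finite schedule. Put
$$m_k=\sum_{i=1}^k(\mu-a_i),\qquad p_k=\mathbb P(\tau>k),\qquad K=\mathbb E\Big[\sum_{k\le\tau}C_k\Big].$$
Here $m_k$ is the planned saving and $K$ is the mean cost of the cycle. By (5), $K\ge c_0$. Conservation of energy gives
$$E_k+\sum_{i\le k}O_i=Z_0+S_k+m_{k-1}+\mu\qquad(1\le k\le\tau), \tag{6}$$
$$Z_k+\sum_{i\le k}O_i=Z_0+S_k+m_k\qquad(0\le k<\tau). \tag{7}$$

**Lemma 2** If $K\ge D\,\mathbb E[\tau]$ for every finite schedule, then $\Delta_1(B)\ge D$. Restarting a fixed finite schedule after each shortage gives a regenerative policy with loss $K/\mathbb E[\tau]$.

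**Proof:** Fix a blind policy and $n$, and replace $R_n$ by $B+1$. This changes $\sum_{k\le n}C_k$ by at most $\sup_{[0,B]}\ell$. The shortages now divide slots $1,\dots,n$ into complete cycles.

Suppose that $j=0$, or that slot $j<n$ has a shortage, and condition on $\Xi,Y_1,\dots,Y_j$. Before the next shortage $T_k=R_k$. By induction, the requests up to and including that shortage follow a finite schedule determined by the conditioning. The later harvests are independent of the conditioning. Thus the conditional mean cost of this cycle is at least $D$ times its conditional mean length. Summing over $j$ gives a total mean cost of at least $Dn$, and (3) proves the first claim.

The second claim is the renewal reward theorem. ∎

The next lemma finds the price of moving away from an empty battery without observing it.

**Lemma 3** Fix $\eta>0$ and $\delta\in(0,1)$. For all large $n$, if real numbers $d_1,\dots,d_n$ with partial sums $m_k$ satisfy
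$$\mathbb P(S_k+m_k\ge0\text{ for all }k\le n)\ge(\ln n)^{-2}, \tag{8}$$
then
$$\sum_{k\le n}\min(d_k^2,\eta|d_k|)\ge(1-\delta)^3\frac{\sigma^2}{2}\ln n\,\ln\ln n.$$
The same holds with $-S_k$ in place of $S_k$.

**Proof:** Limits in this proof are as $n\to\infty$. Put $L=\ln n$ and $x=(1-\delta)\sqrt{2\ln L}$. Call an integer $k\in[L^6,n]$ *low* if $m_k<\sigma x\sqrt k$, and *high* otherwise. We first show that few indices are low on a logarithmic scale.

Let $k_1$ be the least low index, and let $k_{j+1}$ be the least low index which is at least $L^6k_j$. This gives $k_1,\dots,k_J$ with $0\le J\le L$. Put $k_0=0$. By Chebyshev's inequality, outside an event of probability at most $JL^{-6}\le L^{-5}$, we have $S_{k_{j-1}}\le\sigma\sqrt{k_j}$ for all $j$. Outside that event, the event in (8) implies
$$S_{k_j}-S_{k_{j-1}}\ge-\sigma(x+1)\sqrt{k_j}\ge-\sigma(x+2)\sqrt{k_j-k_{j-1}},\qquad j=1,\dots,J.$$
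These increments are independent, and $k_j-k_{j-1}\ge L^6/2$. By Lemma 4 in the Appendix, each falls below the last bound with probability at least $e^{-(1+o(1))x^2/2}\ge L^{\delta-1}$. Hence
$$L^{-2}\le L^{-5}+\exp(-JL^{\delta-1}),$$
and so $J\le3L^{1-\delta}\ln L$. Every low index lies in some $[k_j,L^6k_j)$. Therefore
$$\sum_{k\text{ low}}\frac1k\le J(1+6\ln L)=o(L),\qquad\sum_{k\text{ high}}\frac1k=(1-o(1))L.$$

We may assume that $\sum_k\min(d_k^2,\eta|d_k|)\le L^2$, since otherwise we are done. Let $\tilde d_k=d_k1\{|d_k|\le\eta\}$, with partial sums $\tilde m_k$. Then $|m_k-\tilde m_k|\le L^2/\eta$. For high $k$ we have $\sqrt k\ge L^3$, and hence $\tilde m_k\ge(1-o(1))\sigma x\sqrt k$. Hardy's inequality ([11]) states that $\sum_k(\tilde m_k/k)^2\le4\sum_k\tilde d_k^2$. It gives
$$\sum_{k\le n}\min(d_k^2,\eta|d_k|)\ge\frac14\sum_{k\text{ high}}\frac{\tilde m_k^2}{k^2}\ge(1-o(1))\frac{\sigma^2x^2L}{4}.$$
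This proves the claim. The same proof applies to $-S_k$. ∎

We deduce that, uniformly over schedules,
$$K\ge(1-o(1))\,H\,p_{n_1}. \tag{9}$$
Indeed, $\ln n_1\sim2b$. If $p_{n_1}<(\ln n_1)^{-2}$, the right side is $o(1)$, while $K\ge c_0$. Otherwise (7) shows that (8) holds with $n=n_1$ and $d_k=\mu-a_k$. Since $K\ge p_{n_1}\sum_{k\le n_1}\ell(a_k)$, inequality (9) follows from (4) and Lemma 3, with $\epsilon$ and $\delta$ arbitrarily small.

Next we construct a schedule which matches (9). Fix $\delta\in(0,1/2)$. For an integer $k_*\ge3$ let
$$d_k=\begin{cases}\mu,&k\le k_*,\\[2pt](1+\delta)\sigma\sqrt{\dfrac{\ln\ln k}{2k}},&k>k_*,\end{cases}\qquad M_k=\sum_{i\le k}d_i.$$
Then $M_k\sim(1+\delta)\sigma\sqrt{2k\ln\ln k}$. The law of the iterated logarithm ([12]) states that $\limsup_k|S_k|/\sqrt{2k\ln\ln k}=\sigma$ a.s. Thus $\inf_k(S_k+M_k)>-\infty$ a.s.

For $k\le k_*$ we have $S_k+M_k=\sum_{i\le k}Y_i\ge0$. Increasing $k_*$ adds to all later $M_k$ a common constant, which tends to infinity with $k_*$. Hence we can fix $k_*$, independently of $B$, such that $d_k\le\mu/2$ for $k>k_*$ and
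$$\mathbb P(S_k+M_k\ge0\text{ for all }k)\ge1-\delta. \tag{10}$$
Moreover, whenever $\ln n\sim2b$,
$$\sum_{k\le n}\ell(\mu-d_k)\sim\frac\kappa2\sum_{k\le n}d_k^2\sim(1+\delta)^2H. \tag{11}$$

Put $N=N(1-\delta)$ and $n=\lfloor(1-\delta)N\rfloor$. In the $k$th slot after the latest shortage, request
$$a_k=\begin{cases}\mu-d_k,&k\le n,\\ \mu+B/(N-1-n),&n<k<N,\\ B+1,&k=N.\end{cases} \tag{12}$$
We call this the iterated logarithm (IL) policy. It first saves just enough to avoid a shortage. It then drains the battery on purpose, so as to learn the charge before overflow becomes significant. It needs only a counter and one bit of feedback per slot.

**Theorem 2** Under the assumptions of Section II,
$$\Delta_1(B)=(1+o(1))\,\kappa\sigma^4\,\frac{(\ln B)^2\ln\ln B}{B^2}.$$
The loss of IL is at most $(1+\delta)^2(1-\delta)^{-3}+o(1)$ times this value.

**Proof:** The stated value is asymptotic to $H/N(1)$.

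*Loss of IL.* For $k<N$ we have $m_k\le M_n=o(B)$, and $m_{N-1}=M_n-B$. Let
$$V=\Big(\max_{k\le N}S_k+M_n+\mu-B\Big)^+.$$
By (6) at the last slot with an overflow, the total overflow of the cycle is at most $V$. If $\tau=N$, then (6) also gives $T_\tau\le V$. If $\tau<N$, then $T_\tau\le\mu+1$.

The middle phase of (12) contributes $O(B^2/(N-n))=O(b)$ to $\sum_k\ell(a_k)$. Lemma 5, with $c=1-\delta<u^2<1$, gives $\mathbb E[V]=o(H)$. Thus by (11),
$$K\le\sum_{k\le n}\ell(a_k)+O(b)+2\gamma\,\mathbb E[V]=\big((1+\delta)^2+o(1)\big)H.$$
Kolmogorov's inequality gives $\mathbb P(V>0)\to0$. If $V=0$ and the event in (10) occurs, then $\tau>n$ by (6). Hence $\mathbb E[\tau]\ge(1-\delta-o(1))n\sim(1-\delta)^3N(1)$. Lemma 2 now bounds the loss of IL as claimed.

*Converse.* Consider any finite schedule. For $0\le s<t$ let
$$U(s,t)=\mathbb E\Big[1\{\tau>t\}\sum_{s<k\le t}O_k\Big].$$
Over disjoint intervals these quantities sum to at most $K/\gamma$. On $\{\tau>t\}$, (7) and $|Z_t-Z_s|\le B$ give
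$$-B\le S_t-S_s+m_t-m_s\le B+\sum_{s<k\le t}O_k. \tag{13}$$
For a fixed schedule every $E_k$ is nondecreasing in each harvest. Hence so is $1\{\tau>t\}$. By Harris's inequality ([13]), square integrable nondecreasing functions of independent variables have nonnegative covariance. Therefore
$$U(s,t)\ge p_t\,\mathbb E\big[(S_{t-s}+m_t-m_s-B)^+\big]. \tag{14}$$

Let $n_2=N(1+4\delta)$. We claim that, for some $\rho\in(0,1)$ depending only on $\delta$,
$$p_{n_2}=O(B^{-\rho})\,K. \tag{15}$$
If $m_{n_2}\ge-\delta B$, then (14) gives
$$K/\gamma\ge p_{n_2}\,\mathbb E\big[(S_{n_2}-(1+\delta)B)^+\big].$$
Since $(1+\delta)^2<1+4\delta$, the lower bound in Lemma 5 proves (15). If $m_{n_2}<-\delta B$, then (7) gives
$$p_{n_2}\le\mathbb P(S_{n_2}>\delta B)\le\frac2{\delta B}\,\mathbb E\big[(S_{n_2}-\delta B/2)^+\big].$$
In this case (15) follows from the upper bound in Lemma 5 and $K\ge c_0$.

We must also exclude rare but very long cycles. Put $w=\lceil B^2\rceil$ and $t_j=n_2+jw$. Suppose that $m_{t_{j+1}}-m_{t_j}\le-B-2\sigma\sqrt w$. By (13), $\tau>t_{j+1}$ then requires $S_{t_{j+1}}-S_{t_j}\ge2\sigma\sqrt w$. Independence and Chebyshev's inequality give $p_{t_{j+1}}\le p_{t_j}/4$.

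In the opposite case, (14) and the central limit theorem give, for a constant $c'>0$,
$$U(t_j,t_{j+1})\ge p_{t_{j+1}}\,\mathbb E\big[(S_w-2B-2\sigma\sqrt w)^+\big]\ge c'B\,p_{t_{j+1}}.$$
Thus in both cases $p_{t_{j+1}}\le p_{t_j}/4+U(t_j,t_{j+1})/(c'B)$. Summing over $j$ and using (15),
$$\sum_{j\ge0}p_{t_j}\le\frac43\Big(p_{n_2}+\frac K{\gamma c'B}\Big)=O(B^{-\rho})\,K.$$
Together with (9) and $K\ge c_0$, this yields
$$\mathbb E[\tau]\le n_1+n_2\,p_{n_1}+w\sum_{j\ge0}p_{t_j}\le K\Big(\frac{n_1}{c_0}+(1+o(1))\frac{n_2}H+O(B^{2-\rho})\Big).$$
The middle term has order $B^2/(b^2\ln b)$ and dominates the other two. By Lemma 2, $\Delta_1(B)\ge(1-o(1))H/n_2$. Letting $\delta\downarrow0$ in both bounds completes the proof. ∎

The proof accounts for each factor in the loss. Leaving the empty state costs $H$, which is of order $\ln B\,\ln\ln B$. The risk of an unseen overflow forces the node to pay this price once in about $B^2/(2\sigma^2\ln B)$ slots.

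## V. GENERALIZATIONS

Suppose now that the node is told when $E_k=B$. It then learns its charge at both ends of the battery, and deliberate draining is no longer needed.

Keep $\delta$, $k_*$, $d_k$ and $M_k$ from Section IV. By the law of the iterated logarithm we can fix $t_*>0$ such that
$$\mathbb P(S_k-M_{k-1}+\mu<t_*\text{ for all }k\ge1)\ge1-\delta. \tag{16}$$
In this section let $n=N(1/20)$ and $v=(B/2-M_n)/(n-k_*)$. Thus $0<v=O(b/B)$. Define
$$\hat d_k=d_k+v\,1\{k>k_*\}\quad(k\le n),\qquad\hat d_k=0\quad(k>n),$$
so that $\sum_k\hat d_k=B/2$.

The *two-sided IL* policy requests $t_*$ whenever the battery is full. Otherwise, let $k$ be the number of slots since the latest shortage or full battery. The policy requests $\mu-\hat d_k$ if that event was a shortage, and $\mu+\hat d_k$ if it was a full battery. Time $0$ counts as a shortage.

**Theorem 3** Under the assumptions of Section II,
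$$\Delta_2(B)=(2+o(1))\,\kappa\sigma^4\,\frac{\ln B\,\ln\ln B}{B^2}.$$
The loss of two-sided IL is at most $(1+\delta)^2(1-\delta)^{-1}+o(1)$ times this value.

**Proof:** The stated value is asymptotic to $4\sigma^2H/B^2$.

A cycle now ends at the first $k\ge1$ with $E_k<a_k$ or $E_k=B$. If $E_\tau<B$, the next cycle is a *lower* cycle, which starts from $Z_0=0$. If $E_\tau=B$, the node spends a known amount $a_0\in[0,B]$ in that slot. The next cycle is then an *upper* cycle, which starts from $Z_0=B-a_0$. We charge $\ell(a_0)$ to this upper cycle and not to the cycle just ended.

Equations (6) and (7) still hold, and only the last slot of a cycle can have an overflow. Before a cycle ends, the node observes only that $T_k=R_k$ and $E_k<B$. Hence the proof of the first claim of Lemma 2 applies to $\Delta_2(B)$, with cycles of both types.

*Converse.* Lower cycles satisfy $K\ge c_0$ and (9) as before. An upper cycle has
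$$K\ge\ell(a_0)+\gamma\,\mathbb E[(Y-a_0)^+].$$
Choose $y_0>\mu$ with $\mathbb P(Y>y_0)>0$. The right side is then at least $\min\{\ell(y_0),\gamma\mathbb E[(Y-y_0)^+]\}$, a positive constant.

In an upper cycle, (6) shows that on $\{\tau>n_1\}$
$$-S_k+\sum_{i=0}^{k-1}(a_i-\mu)>0\qquad\text{for all }1\le k\le n_1.$$
Also $K\ge p_{n_1}\sum_{i=0}^{n_1-1}\ell(a_i)$. Thus Lemma 3, applied to $-S_k$, gives (9) for upper cycles too.

For either type, (7) gives $p_{s+j}\le p_s\,r_j$, where $r_j$ is defined in Lemma 6. By that lemma and (9),
$$\mathbb E[\tau]\le n_1+p_{n_1}\sum_{j\ge0}r_j\le(1+o(1))\frac{B^2}{4\sigma^2H}\,K.$$
The last step also uses $n_1=o(B^2/H)$ and the constant lower bound on $K$. This proves the converse.

*Length of a cycle of two-sided IL.* Lemma 6 gives $\mathbb E[\tau]=O(B^2)$. By Kolmogorov's inequality, $\max_{k\le n}|S_k|\le Bb^{-1/4}$ with probability $1-o(1)$. Intersect this event with the one in (10) for a lower cycle, or the one in (16) for an upper cycle. On the intersection, (6) and (7) give $\tau>n$ and $Z_n=B/2+o(B)$.

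All later requests in the schedule equal $\mu$, so on this event $|S_\tau-S_n|\ge B/2-o(B)$. Wald's second identity, applied from time $n$, yields
$$\mathbb E[\tau]\ge(1-\delta-o(1))\frac{B^2}{4\sigma^2}. \tag{17}$$

*Cost of a cycle.* We have $nv^2=O(b)=o(H)$. By (11) and the Cauchy–Schwarz inequality, $\sum_{k\ge1}\ell(a_k)\sim(1+\delta)^2H$. The terms $\ell(t_*)$ and $\ell(T_\tau)$ are $O(1)$. It remains to show that $\mathbb E[O_\tau]=o(H)$.

We use two classical bounds for a centred random walk with finite positive variance ([14]; [15, Ch. III]). For a constant $A$, all $j\ge1$ and all $x\ge0$,
$$\mathbb P\Big(\min_{i\le j}S_i\ge-x\Big)\le\frac{A(1+x)}{\sqrt j},\qquad\sup_t\mathbb P(t\le S_j\le t+1)\le\frac A{\sqrt j}. \tag{18}$$
We combine them by splitting the walk into three parts, as in proofs of ballot theorems ([16]).

Let $k\ge3$ and $j=\lfloor k/3\rfloor$, and suppose that $a_i\ge\mu$ for $k-j<i\le k$. By (7), the event $\{\tau>k,\ x\le B-Z_k<x+1\}$ implies the following.

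1. $\tau>j$. This depends only on the first $j$ harvests.
2. $S_k-S_{k-i}\ge Z_k-Z_{k-i}\ge-(x+1)$ for all $i\le j$. The resulting bound on the walk depends only on the last $j$ harvests.
3. $S_k$ lies in a fixed interval of length $1$.

Given all harvests except those in slots $j+1,\dots,2j$, the third event has probability at most $A/\sqrt j$. So by (18), the three events together have probability at most $A^2(2+x)p_j/j$.

Let $\phi(x)=\mathbb E[(Y-x)^+]$. Since $\mathbb E[Y^3]<\infty$, the sum of $(2+x)\phi(x)$ over integers $x\ge0$ is finite. Therefore
$$\mathbb E[O_{k+1};\tau>k]=\mathbb E[\phi(B-Z_k);\tau>k]=O(p_j/j).$$
These bounds have sum $O(b)$, because $\sum_{j\ge1}p_j/j\le1+\mathbb E[\ln\tau]\le1+\ln\mathbb E[\tau]$.

In an upper cycle the condition on the requests holds for all $k\ge3$, and the first three slots contribute at most $3\mu$. In a lower cycle it holds for $k\ge2n$. For the earlier slots of a lower cycle, (6) gives
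$$O_\tau1\{\tau\le2n\}\le\Big(\max_{k\le N(1/8)}S_k-2B/5\Big)^+.$$
This has mean $o(H)$ by Lemma 5, since $(2/5)^2>1/8$. Thus $K\le((1+\delta)^2+o(1))H$ for both types of cycle.

An upper cycle ends in a shortage with positive probability. Hence the period between two shortages consists of one lower cycle and a number of upper cycles with finite mean. The policy is therefore regenerative. Wald's identity, the renewal reward theorem and (17) give the bound on its loss. Finally let $\delta\downarrow0$. ∎

The three theorems determine the battery needed at high load. As $\varepsilon\downarrow0$, an open loop policy needs a capacity of order $1/\varepsilon$ to carry the rate $g(\mu)-\varepsilon$. For $\Pi_1$ and $\Pi_2$ the required capacities are asymptotic to
$$\frac{\sigma^2}2\,\ln\frac1\varepsilon\,\sqrt{\frac\kappa\varepsilon\ln\ln\frac1\varepsilon}\qquad\text{and}\qquad\sigma^2\sqrt{\frac\kappa\varepsilon\,\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon}\,,$$
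respectively.

No moment of order below three suffices in Theorems 2 and 3. By (3), every policy loses at least $\gamma\mathbb E[(Y-B)^+]$. If $\mathbb P(Y>y)\sim y^{-\alpha}$ with $2<\alpha<3$, this is of order $B^{1-\alpha}$, which exceeds both stated losses.

The results also cover iid fading gains $h_k$, independent of the harvests and the data, when the node does not know present or future gains. In that case $\mathbb E[g(h_kT_k)]=\mathbb E[\bar g(T_k)]$, where $\bar g(t)=\mathbb E[g(ht)]$. We replace $g$ by $\bar g$, provided that $\bar g$ satisfies the assumptions of Section II.

## VI. CONCLUSIONS

For iid harvests with a finite third moment and $g''(\mu)<0$, we have found the stability region of a node which cannot measure a large battery, to leading order in its distance from $g(\mu)$. Reacting to shortages reduces this distance from order $1/B$ to order $(\ln B)^2\ln\ln B/B^2$. An indicator of a full battery removes one more logarithm. In both cases the constant is exact, and it is approached by saving according to the law of the iterated logarithm.

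The leading terms exceed some neglected terms only by powers of $\ln\ln B$, so the formulas should not be read as numerical approximations for small batteries. We have not treated dependent harvests or the least mean delay of a blind node.

## VII. APPENDIX

The first lemma is a standard moderate deviation bound. We include the blocking argument, which is as in [17].

**Lemma 4** If $x\to\infty$ and $r/x^2\to\infty$, then for either sign
$$\mathbb P(\pm S_r>x\sigma\sqrt r)\ge e^{-(1+o(1))x^2/2}.$$

**Proof:** Fix $t>0$ and divide the $r$ terms into $J=\lceil x^2/t^2\rceil$ blocks whose lengths differ by at most one. The event occurs if every signed block sum exceeds $t\sigma\sqrt{r/J}$. By the central limit theorem, each does so with probability tending to the Gaussian tail $Q(t)$. Thus the lower limit of $x^{-2}\ln\mathbb P(\pm S_r>x\sigma\sqrt r)$ is at least $t^{-2}\ln Q(t)$. This tends to $-1/2$ as $t\to\infty$. ∎

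**Lemma 5** For fixed $c,u>0$ and $N=N(c)$,
$$B^{1-u^2/c-o(1)}\le\mathbb E\big[(S_N-uB)^+\big]\le\mathbb E\Big[\big(\max_{k\le N}S_k-uB\big)^+\Big]\le B^{1-u^2/c+o(1)}+o(H).$$

**Proof:** We have $u^2B^2/(2\sigma^2N)\sim u^2b/c$. The first inequality follows from Lemma 4 and
$$\mathbb E[(S_N-uB)^+]\ge(B/b)\,\mathbb P\big(S_N>(u+1/b)B\big).$$

For the last inequality we truncate, as in [18]. Let $y=B/(b(\ln b)^{1/4})$, and let $S'_k$ be the sum of the variables $\xi_i=\min(Y_i-\mu,y)$, $i\le k$. Replacing $S$ by $S'$ changes the expectation by at most
$$N\,\mathbb E[(Y-\mu-y)^+]\le N\,\mathbb E|Y-\mu|^3/y^2=O(b\sqrt{\ln b})=o(H).$$
Since $\mathbb E[\xi_i]\le0$ and $\mathbb E[\xi_i^2]\le\sigma^2$, for $\theta>0$ we have $\mathbb E[e^{\theta\xi_i}]\le e^\psi$, where $\psi=\theta^2\sigma^2e^{\theta y}/2$. The maximal inequality for the supermartingale $e^{\theta S'_k-k\psi}$ gives
$$\mathbb P\Big(\max_{k\le N}S'_k\ge t\Big)\le e^{-\theta t+N\psi}.$$
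Take $\theta=uB/(\sigma^2N)$, so that $\theta y\to0$. Integrating over $t\ge uB$ gives $\theta^{-1}e^{-(1+o(1))u^2b/c}=B^{1-u^2/c+o(1)}$. ∎

The last lemma shows that, to leading order, moving an interval along a predetermined path does not keep the walk inside it any longer.

**Lemma 6** Let $r_0=1$ and
$$r_j=\sup_{z_1,\dots,z_j\in\mathbb R}\mathbb P(|S_i-z_i|\le B/2\text{ for }1\le i\le j).$$
Then $\sum_{j\ge0}r_j\le(1+o(1))B^2/(4\sigma^2)$.

**Proof:** Fix $\epsilon>0$ and put $w=\lceil\epsilon B^2/\sigma^2\rceil$. Since $r_j$ is nonincreasing, $\sum_jr_j\le w\sum_{i\ge0}r_{iw}$.

Let $W$ be a standard Brownian motion, and let $\nu=\min\{l\ge1:|W_{l\epsilon}|>1/2\}$. For fixed $i$, the vector $(S_w,\dots,S_{iw})/B$ converges in law to $(W_\epsilon,\dots,W_{i\epsilon})$. The limit has a continuous distribution function, so the convergence is uniform over boxes.

Anderson's theorem ([19]) states that translating a symmetric convex set cannot increase its measure under a centred Gaussian law. Hence $\limsup_Br_{iw}\le\mathbb P(\nu>i)$. Successive conditioning also gives $r_{iw}\le\lambda_B^i$, where
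$$\lambda_B=\sup_z\mathbb P(|S_w-z|\le B/2)\to\mathbb P(|W_\epsilon|\le1/2)<1.$$
This geometric bound lets us sum over $i$, and we obtain
$$\limsup_{B\to\infty}\frac{\sigma^2}{B^2}\sum_jr_j\le s,\qquad s=\epsilon\,\mathbb E[\nu]<\infty.$$

By Wald's identities, $s=\mathbb E[W_{\nu\epsilon}^2]$, and the last increment $W_{\nu\epsilon}-W_{(\nu-1)\epsilon}$ has fourth moment at most $3\epsilon^2\mathbb E[\nu]=3\epsilon s$. Therefore $\sqrt s\le\frac12+(3\epsilon s)^{1/4}$. It follows that $\limsup_{\epsilon\downarrow0}s\le1/4$. ∎
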